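# Kochen–Specker channels can attain the Lovász bound without entanglement

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Kochen–Specker basis set with $m$ bases defines a classical channel that carries $m$ messages with no error if the parties share entanglement, and fewer if they do not. The Lovász theta function of this channel is $m$, and Beigi asked how its unassisted zero-error capacity compares with $\log m$. Examples where it is smaller are known. We show that it can also be equal. For every $\epsilon>0$ we construct a Kochen–Specker channel, in sufficiently high dimension, on which entanglement multiplies the number of messages by one and the same factor at every block length. This factor is at least $m^{1-\epsilon}$, yet the capacity is unchanged. We also give examples with unchanged capacity in every dimension $d\ge 3$. Finally, we prove that no finite-state code attains the Lovász bound on the original 24-input example, whose capacity we do not determine.

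## I. Introduction

The number of messages that can be sent with no error in $k$ uses of a classical channel is the independence number $\alpha(G^{\otimes k})$ of a power of its confusability graph $G$ [1]. The growth rate $\Theta(G)$ of these numbers is known for few graphs, and the main upper bound on it is the Lovász theta function $\vartheta(G)$ [2].

Cubitt, Leung, Matthews, and Winter [3] found that shared entanglement can raise the number of messages to a larger value $\alpha^*(G)$. They turn any Kochen–Specker (KS) basis set with $m$ bases into a channel with $\alpha(G)<m\le\alpha^*(G)$. Beigi [4], and independently Duan, Severini, and Winter [5], proved that $\alpha^*(G)\le\vartheta(G)$ for all graphs. It follows that the entanglement-assisted capacity of a KS channel is exactly $\log\vartheta(G)=\log m$. Beigi then asked for the unassisted capacity of these channels, and how it compares with the Lovász bound.

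Leung, Mančinska, Matthews, Ozols, and Roy [6] settled two cases. The root system $E_7$ gives $\Theta=7$ and $\vartheta=9$, and $E_8$ gives $\Theta\le 9$ and $\vartheta=15$. They left open the 24-input example of [3], which comes from $F_4$. On every KS channel an unassisted code of length $k$ has at most $(m-1)m^{k-1}$ words, so no block code attains the Lovász bound. By analogy with parallel repetition, one might expect this loss to accumulate and to give $\Theta(G)<\vartheta(G)$ in all cases.

In this paper, we show that the loss need not accumulate at all.

- For every $\epsilon>0$ there is a KS channel with $\alpha(G)\le m^{\epsilon}$ and $\alpha(G^{\otimes k})=\alpha(G)\,m^{k-1}$ for all $k$ (Theorem 1). The one-shot advantage of entanglement is thus nearly as large as possible, while $\Theta(G)=\vartheta(G)$.
- KS channels with $\Theta(G)=\vartheta(G)$ exist in every dimension $d\geq 3$, which is every dimension in which KS basis sets exist (Theorem 2).
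- On the $F_4$ channel no finite-state code attains $\vartheta(G)$ (Theorem 3). The codes in the first two results are finite-state.

**Related works.** Further channels with a one-shot advantage are given in [7], and further channels with an advantage in capacity in [8, 9]. Beigi's one-shot bound was sharpened in [10], and Li [11] recently showed that the entanglement-assisted capacity can be less than $\log\vartheta(G)$. We know of no earlier KS channel whose unassisted capacity was shown to reach the Lovász bound. Graphs whose capacity is not attained at any finite length are studied in [12]. Variable-length zero-error codes and codes defined by automata are studied in [13, 14]. We credit the other ideas that we use where they appear.

## II. Kochen–Specker channels

For vertices of a graph we write $x\sim x'$ if they are adjacent, and $x\simeq x'$ if they are equal or adjacent. Two words of length $k$ are *confusable* if $x_i\simeq x_i'$ for all $i$. The graph $G^{\otimes k}$ joins distinct confusable words, and
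$$\Theta(G)=\lim_{k\to\infty}\alpha(G^{\otimes k})^{1/k}.$$
The zero-error capacity is $\log\Theta(G)$. We write $\omega(G)$ for the clique number.

Let $B_1,\dots,B_m$ be orthonormal bases of $\mathbb C^d$. The *graph* $G$ of this family has a vertex for each pair $(c,x)$ with $x\in B_c$, and two vertices are adjacent exactly when their vectors are orthogonal. A *selection* is a choice of one vector from each basis such that no two chosen vectors are orthogonal. Following [3], the family is a *KS basis set* if it has no selection, that is, if $\alpha(G)<m$. A *KS channel* is a channel whose confusability graph is the graph of a KS basis set. By the Kochen–Specker theorem [15], finite KS basis sets exist in $\mathbb R^d$ for every $d\ge3$. There are none for $d\le 2$.

For the graph of any family of $m$ bases,
$$\vartheta(G)=m,\qquad \alpha^*(G^{\otimes k})=m^k. \tag{2.1}$$
We recall the reason [3, 4, 6]. To send $c$, Alice measures half of a maximally entangled state in the conjugate of $B_c$ and uses the resulting vertex as her input. The output confines this input to a clique, whose vectors Bob can distinguish. This gives $\alpha^*(G^{\otimes k})\ge m^k$. Conversely, $\alpha^*(G^{\otimes k})\le\vartheta(G)^k$ by Beigi's theorem, and $\vartheta(G)\le m$ because $m$ cliques cover $G$.

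Without entanglement we have
$$\alpha(G^{\otimes k})\le\alpha(G)\,m^{k-1}. \tag{2.2}$$
To see this, sort the words of a code into $m^{k-1}$ classes according to the bases that contain their last $k-1$ letters. Within one class the first letters must be distinct and pairwise non-adjacent.

## III. Zero-error codes with memory

Our codes are produced by an encoder whose states are the vertices of an auxiliary graph $H$. If two runs of the encoder separate without the receiver noticing, their states become adjacent in $H$. They then stay adjacent for as long as the two words remain confusable. A single restriction on the final state therefore removes all confusable pairs, however long the words are.

**Lemma 1.** *Let $G$ be a graph and let $H$ be a vertex-transitive graph with vertex set $S$. For $1\le c\le m$ let $\ell_c:S\to V(G)$ and $\pi_c:S\to S$ be maps such that, whenever $(c,s)\ne(c',s')$,*
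$$s\simeq s'\ \text{ and }\ \ell_c(s)\simeq\ell_{c'}(s')\quad\Longrightarrow\quad\pi_c(s)\sim\pi_{c'}(s'). \tag{3.1}$$
*Then for every $k\ge1$,*
$$\alpha(G^{\otimes k})\ge\frac{\omega(H)\,\alpha(H)}{|S|}\,m^k .$$

*Proof.* Fix a maximum clique $K$ of $H$. A *run* is a sequence $(s_0,c_1,\dots,c_k)$ with $s_0\in K$. Its states are $s_i=\pi_{c_i}(s_{i-1})$, and the $i$-th letter of its word is $\ell_{c_i}(s_{i-1})$. There are $\omega(H)m^k$ runs.

Consider two distinct runs with confusable words. We claim that for each $i$, either the runs agree in $(s_0,c_1,\dots,c_i)$ or $s_i\sim s_i'$. For $i=0$ this holds because $K$ is a clique. Suppose it holds for $i-1$, so that in particular $s_{i-1}\simeq s'_{i-1}$. If $(c_i,s_{i-1})=(c_i',s'_{i-1})$, then the first alternative held at $i-1$ and still holds at $i$. Otherwise (3.1) gives $s_i\sim s_i'$.

Hence the final states of the two runs are adjacent. The runs that end in a given independent set $I$ of $H$ therefore have pairwise non-confusable words. Let $I$ be the image of a maximum independent set under a uniformly random automorphism of $H$. Each run ends in $I$ with probability $\alpha(H)/|S|$, so some choice of $I$ gives the bound. ∎

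## IV. Main results

### A. A large advantage that does not accumulate

**Theorem 1.** *For every $\epsilon>0$ there is a KS basis set in some $\mathbb R^D$, with $m$ bases, whose graph satisfies $\alpha(G)\le m^\epsilon$ and*
$$\alpha(G^{\otimes k})=\alpha(G)\,m^{k-1},\qquad\alpha^*(G^{\otimes k})=m^k\qquad\text{for all }k\ge1. \tag{4.1}$$
*In particular $\Theta(G)=\vartheta(G)=m$. There is also an explicit KS basis set of $24$ bases in $\mathbb R^{72}$ for which (4.1) holds with $\alpha(G)=20$.*

The idea is to let a vector describe one step of the encoder. A step from state $s$ to state $t$ will be a product vector $v_s\otimes u_t$. The vectors $u$ have orthogonality graph $H$, and the vectors $v$ have its complement. Every automorphism of $H$ then gives an orthogonal family, and (3.1) holds automatically. Pairing a graph with its complement goes back to the codes of Shannon and Lovász [1, 2], and product vectors of this kind occur in unextendible product bases [16]. Here the orthogonal families must be complete bases, and there must be no additional orthogonality. The next lemma achieves both.

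**Lemma 2.** *Let $\Gamma$ be a group of order $m$. Let $u_s\in\mathbb R^d$, $s\in\Gamma$, be unit vectors with orthogonality graph $H$. Suppose that $\mathcal K$ is a nonempty family of $d$-element cliques of $H$ that is invariant under left multiplication and covers every edge of $H$. Let $q$ be the number of its members through each vertex. Then there are $m$ orthonormal bases of $\mathbb R^{mq}$ whose graph satisfies*
$$\alpha(G^{\otimes k})=d\,\alpha(H)\,m^{k-1}\qquad\text{for all }k\ge1 .$$

*Proof.* The hypotheses imply that left multiplications are automorphisms of $H$, that $\omega(H)=d$, and that $|\mathcal K|=mq/d$. Let $\{e_K\}$ be the standard basis of $\mathbb R^{\mathcal K}$, and let $W_s$ be the span of the $q$ vectors $e_K$ with $s\in K$. We choose orthonormal bases $v_{s,1},\dots,v_{s,q}$ of the spaces $W_s$ such that, for $s\neq s'$,
$$\langle v_{s,a},v_{s',a'}\rangle\ne0\quad\Longleftrightarrow\quad s\sim s'. \tag{4.2}$$

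If $s\not\simeq s'$ then $W_s\perp W_{s'}$, so one direction holds for any choice. For the other, choose the bases one at a time. We require that no $v_{s,a}$ be orthogonal to a vector $e_K$ with $s\in K$, or to an earlier vector $v_{s',a'}$ with $s'\sim s$. Each of these finitely many vectors has a nonzero projection on $W_s$. For $v_{s',a'}$ this is because it has a nonzero coordinate at a clique containing both $s$ and $s'$. A random orthonormal basis of $W_s$ therefore meets the requirement with probability one.

For $c\in\Gamma$ put
$$B_c=\{\,v_{s,a}\otimes u_{cs}:\ s\in\Gamma,\ 1\le a\le q\,\}.$$
Take two distinct members of $B_c$. If $s\sim s'$, their second factors are orthogonal, and in all other cases their first factors are. So $B_c$ consists of $mq$ orthonormal vectors in a space of dimension $|\mathcal K|\,d=mq$, and it is a basis.

In an independent set of $G$, the elements $s$ that occur form a clique of $H$ by (4.2), and the elements $cs$ form an independent set of $H$. The pair $(s,cs)$ determines $c$, and each basis contributes at most one vertex. Hence $\alpha(G)\le d\,\alpha(H)$, and (2.2) gives the upper bound for all $k$.

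For the lower bound, let $\pi_c(s)=cs$ and let $\ell_c(s)$ be the vertex $v_{s,1}\otimes u_{cs}$ of $B_c$. Suppose that $(c,s)\ne(c',s')$, $s\simeq s'$ and $\ell_c(s)\simeq\ell_{c'}(s')$. These two vertices are distinct, so their vectors are orthogonal. Since $\langle v_{s,1},v_{s',1}\rangle\ne0$, we get $u_{cs}\perp u_{c's'}$. This is (3.1), and Lemma 1 gives the matching lower bound. ∎

*Proof of Theorem 1.* By (2.1) and Lemma 2, it is enough to find suitable $\Gamma$, $u_s$ and $\mathcal K$.

**The explicit example.** Let $\Gamma=S_4$, viewed as the rotation group of the cube, and let $u_s\in\mathbb R^4$ be a unit quaternion representing $s$. Then $\langle u_s,u_t\rangle=\pm\cos(\varphi/2)$, where $\varphi$ is the rotation angle of $s^{-1}t$. Thus $s\sim t$ exactly when $s^{-1}t$ has order two.

These are the 24 rays of Peres [17], and $H$ is the $F_4$ graph used in [3]. Up to scaling, the rays split into six bases:

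- the standard basis $e_0,e_1,e_2,e_3$;
- three bases $\{e_0\pm e_a,\ e_b\pm e_c\}$ with $\{a,b,c\}=\{1,2,3\}$;
- the vectors $(1,\pm1,\pm1,\pm1)$ with an even number of minus signs, and those with an odd number.

We have $\alpha(H)=5$. The vectors $e_0$, $e_0+e_1$, $e_0+e_2$, $e_0+e_3$ and $(1,1,1,1)$ form an independent set. An independent set of size six would meet all six bases, and by transitivity we may assume that it contains $e_0$. It then contains $e_0+\eta_ae_a$ for $a=1,2,3$ and some signs $\eta_a$. In the last two bases only the single vector $(1,\eta_1,\eta_2,\eta_3)$ is orthogonal to none of these, so one of the two bases is missed.

Each of the nine elements of order two lies in exactly one of the subgroups
$$V_1=\langle(12),(34)\rangle,\qquad V_2=\langle(13),(24)\rangle,\qquad V_3=\langle(14),(23)\rangle .$$
Let $\mathcal K$ consist of their 18 left cosets, so that $q=3$. Lemma 2 gives 24 bases of $\mathbb R^{72}$ with $\alpha(G^{\otimes k})=20\cdot24^{k-1}$. No random choice is needed here, since
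$$v_{s,a}=\sum_{j=1}^3\left(\delta_{aj}-\tfrac23\right)e_{sV_j},\qquad a=1,2,3,$$
is an orthonormal basis of $W_s$ satisfying (4.2).

**The large advantage.** We may assume that $\epsilon<1$. We use a random part of a tensor power, as in [18]. To keep a group structure we choose it by random linear maps, and we analyze it by the linear independence argument of Zyablov and Pinsker [19].

Let $N=2^j$. For $x\in\mathbb F_2^N$ let $\phi(x)=N^{-1/2}((-1)^{x_1},\dots,(-1)^{x_N})$. Then $\phi(x)\perp\phi(x')$ exactly when $x+x'$ is *balanced*, meaning that it has weight $N/2$. We use the following theorem of Frankl and Rödl [20]. There is a constant $\gamma>0$ such that, for all large $N$ divisible by four, every subset of $\{\pm1\}^N$ with no orthogonal pair has at most $2^{(1-\gamma)N}$ elements.

Call a subspace of $\mathbb F_2^N$ a *Hadamard code* if it has $N$ elements and all its nonzero elements are balanced. The value tables of the linear functions on $\mathbb F_2^j$ form such a code, which we call $C$. By permuting coordinates we see that every balanced vector lies in some Hadamard code.

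Fix $N$ so large that the Frankl–Rödl bound applies and that $\lambda=\lfloor(\gamma N-j)/2\rfloor$ satisfies $\lambda\ge2$ and $j<\epsilon\lambda$. Let $r$ be large, and let $M_1,\dots,M_r:\mathbb F_2^{\lambda r}\to\mathbb F_2^N$ be independent, uniformly random linear maps. Put $\Gamma=\mathbb F_2^{\lambda r}\times C^r$. For $s=(y,h_1,\dots,h_r)\in\Gamma$ define
$$\xi_i(s)=M_iy+h_i,\qquad u_s=\phi(\xi_1(s))\otimes\cdots\otimes\phi(\xi_r(s)).$$
Then $d=N^r$ and $m=2^{\lambda r}d$. We have $s\sim s'$ exactly when some $\xi_i(s+s')$ is balanced, so $H$ is invariant under translations. Let $\mathcal K$ be the family of all its $d$-element cliques, one of which is $\{0\}\times C^r$. The following two properties hold with probability tending to one as $r\to\infty$.

(a) *$\mathcal K$ covers every edge.*

All the maps $M_i$ are surjective, except with probability at most $r2^{N-\lambda r}$. Assume that they are. Let $s\sim s'$, put $g=s+s'$, and suppose without loss of generality that $\xi_1(g)$ is balanced. Take a Hadamard code $C'$ containing $\xi_1(g)$. Since $\xi_1$ is surjective, there is a subspace $A\ni g$ of $\Gamma$ that $\xi_1$ maps bijectively onto $C'$.

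Let $A_0$ be the subspace defined by $y=0$ and $h_1=0$. As $\xi_1$ vanishes on $A_0$, the sum $A+A_0$ is direct and has $d$ elements. If an element of this sum has a nonzero component in $A$, its image under $\xi_1$ is balanced. Every other nonzero element has some $\xi_i=h_i\ne0$, which is balanced too. So $s+A+A_0$ is a member of $\mathcal K$ containing $s$ and $s'$.

(b) *$\alpha(H)<2^b$, where $b=2^N$.*

Suppose that $I$ is an independent set with $|I|\ge2^b$. Distinct elements of $\Gamma$ with the same component $y$ are adjacent. The components $y$ occurring in $I$ are therefore distinct, and they include $b$ linearly independent vectors $y_1,\dots,y_b$. By the Frankl–Rödl theorem $|\xi_i(I)|\le2^{(1-\gamma)N}$. Hence the set $J_i=\xi_i(I)+C$ has density at most $2^{j-\gamma N}\le2^{-2\lambda}$ in $\mathbb F_2^N$, and it contains $M_iy_1,\dots,M_iy_b$.

Now fix linearly independent vectors $y_1,\dots,y_b$ and sets $J_1,\dots,J_r$ of density at most $2^{-2\lambda}$. The $br$ vectors $M_iy_l$ are independent and uniform, so all of them lie in the respective $J_i$ with probability at most $2^{-2\lambda br}$. There are at most $2^{\lambda br}$ choices for the vectors $y_l$ and at most $2^{br}$ for the sets. Thus (b) fails with probability at most $2^{-(\lambda-1)br}$.

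Choose maps for which (a) and (b) hold. Lemma 2 and (2.1) give (4.1). Since $b$ does not depend on $r$, for large $r$ we have
$$\alpha(G)=d\,\alpha(H)<2^{jr+b}\le2^{\epsilon\lambda r}\le m^\epsilon .$$
In particular $\alpha(G)<m$, so the bases form a KS basis set. ∎

### B. Every dimension

**Theorem 2.** *For every $d\ge3$ there is a KS basis set in $\mathbb R^d$, with $m$ bases, whose graph satisfies*
$$\tfrac45\,m^k\le\alpha(G^{\otimes k})\le\left(1-\tfrac1m\right)m^k\qquad\text{for all }k\ge1.$$
*In particular $\Theta(G)=\vartheta(G)=m$.*

Here the state graph $H$ is the pentagon. We first describe an unsatisfiable system of constraints that fits Lemma 1. We then impose these constraints with auxiliary bases, in the spirit of the gadget constructions of KS sets [15, 21]. Some vectors will be present only to complete a basis, and the following lemma prevents them from being selected.

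**Lemma 3.** *Let $d\ge3$, and let $U$ and $Z$ be finite sets of unit vectors in $\mathbb R^d$ such that no vector of $U$ is parallel to a vector of $Z$. There is a finite family $\mathcal F$ of bases with the following properties.*

1. *For every $z\in Z$, every selection of $\mathcal F$ contains a vector orthogonal to $z$.*
2. *Some selection of $\mathcal F$ contains no vector orthogonal to a vector of $U$.*

*Proof.* Take a KS basis set in $\mathbb R^d$ that is minimal under inclusion. Remove one basis, let $v$ be a vector of that basis, and call the remaining family $\mathcal F_0$. By minimality $\mathcal F_0$ has a selection $\tau$. Every selection of $\mathcal F_0$ contains a vector orthogonal to $v$, since otherwise it could be extended by $v$. It follows that no vector of $\tau$ is parallel to $v$.

Treat the vectors $z\in Z$ one at a time. Let $R$ be a uniformly random orthogonal map with $Rv=z$. For $y\in\tau$, the component of $Ry$ along $z$ is fixed. Its component in $z^\perp$ is uniform on a sphere of positive radius and of dimension $d-2\ge1$. Every vector of $U$ has a nonzero component in $z^\perp$. So with probability one, no vector of $R\tau$ is orthogonal to a vector of $U$ or parallel to a vector of $Z$. Fix such an $R$, add $R\mathcal F_0$ to $\mathcal F$, add $R\tau$ to $U$, and continue.

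The first property holds by construction. The sets $R\tau$ together form a selection with the second. ∎

*Proof of Theorem 2.* Let $H$ be the pentagon on $\mathbb Z_5$, with $s\sim s\pm1$. Call two elements $(c,s)$ and $(c',s')$ of $\mathbb Z_5^2$ *compatible* if
$$s\simeq s'\qquad\text{and}\qquad s+c\not\sim s'+c'.$$
We need two facts.

- (i) The elements $(c,s)$ and $(c,s')$ are compatible only if $s=s'$.
- (ii) There are no five pairwise compatible elements $(c,s_c)$, $c\in\mathbb Z_5$.

The first is immediate. In the second, the $s_c$ would form a clique and the $s_c+c$ an independent set. Each would take at most two values, so their difference $c$ would take at most four.

**The bases.** For every $c\in\mathbb Z_5$ take three orthonormal bases of $\mathbb R^3$,
$$\{x_{c,0},\,x_{c,1},\,a_c\},\qquad\{a_c',\,x_{c,2},\,b_c\},\qquad\{b_c',\,x_{c,3},\,x_{c,4}\}.$$
We call these the *main* bases and say that $c$ *owns* them. Choose all fifteen at random, so that vectors from different bases are neither parallel nor orthogonal.

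Declare the pairs $(a_c,a_c')$ and $(b_c,b_c')$ *forbidden*. Also declare $(x_{c,s},x_{c',s'})$ forbidden whenever $c\ne c'$ and $(c,s)$, $(c',s')$ are not compatible. If we choose one vector from each of the three main bases owned by $c$ and avoid forbidden pairs, we must choose some $x_{c,s}$. Conversely, for each $s$ there is such a choice that contains $x_{c,s}$ and no other $x_{c,s'}$:
$$\{x_{c,s},a_c',b_c'\}\ \ (s=0,1),\qquad\{a_c,x_{c,2},b_c'\},\qquad\{a_c,b_c,x_{c,s}\}\ \ (s=3,4). \tag{4.3}$$

For each forbidden pair $(x,x')$ in turn, add a *link*. This is an orthonormal basis $\{p,p',p''\}$ of $\mathbb R^3$ with $p\perp x$ and $p'\perp x'$, and it has the same owner as $x$. To construct it, let $p$ range over the unit vectors of $x^\perp$, take $p'$ proportional to $p\times x'$, and put $p''=p\times p'$. Since $x'\not\perp x$, the map $p\mapsto p\times x'$ is a linear isomorphism from $x^\perp$ to $x'^\perp$.

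Assume inductively that no two earlier vectors are parallel. Then all but finitely many choices of $p$ have the following properties. Among the earlier vectors, $p$ is orthogonal only to $x$, and $p'$ only to $x'$. Moreover, neither $p$ nor $p'$ is parallel to an earlier vector. Fix such a choice. No earlier vector is orthogonal to both $p$ and $p'$, so none is parallel to $p''$, and the induction continues.

Embed $\mathbb R^3$ in $\mathbb R^d$ as the first three coordinates, and complete all these bases with $e_4,\dots,e_d$. Let $Z$ consist of $e_4,\dots,e_d$ and all the vectors $p''$. Let $U$ consist of the remaining vectors. Add the family $\mathcal F$ of Lemma 3, with owner $0$. This completes the family of bases.

**There is no selection.** By Lemma 3, a selection of the whole family contains no vector of $Z$. It therefore contains $p$ or $p'$ from each link, and so it contains no forbidden pair. Then it contains some $x_{c,s_c}$ for every $c$, and the elements $(c,s_c)$ are pairwise compatible. This contradicts (ii). Hence we have a KS basis set, and (2.2) gives the upper bound.

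**The code.** For a basis $B$ with owner $c$ put $\pi_B(s)=s+c$, and define $\ell_B(s)\in B$ as follows.

- In a main basis, use the choice (4.3) for $(c,s)$.
- In the link of $(x,x')$, use $p'$ if that choice contains $x$, and use $p$ otherwise.
- In $\mathcal F$, use the selection from the second part of Lemma 3, for every $s$.

We verify (3.1) in contrapositive form. Let $(B,s)\ne(B',s')$, with owners $c$ and $c'$, and suppose that $(c,s)$ and $(c',s')$ are compatible. By (i) we have $B\ne B'$, so $\ell_B(s)$ and $\ell_{B'}(s')$ are distinct vertices. If their vectors were orthogonal, then by construction they would be, in some order, $p$ and $x$, or $p'$ and $x'$, for the link of a forbidden pair $(x,x')$.

In the first case the owners agree, so $s=s'$ by (i). But in a given state $p$ is used only when $x$ is not.

In the second case $x$ is used whenever $p'$ is. So $x$ and $x'$ belong to the choices (4.3) for two compatible elements. If the owners agree, then $s=s'$ and a single choice contains a forbidden pair, which it does not. If the owners differ, then $\{x,x'\}=\{x_{c,s},x_{c',s'}\}$, and this pair is not forbidden.

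So (3.1) holds, and Lemma 1 gives the lower bound, with $\omega(H)\alpha(H)/5=4/5$. ∎

### C. An obstruction to finite-state codes

A *finite-state code* for $G$ is a finite directed multigraph whose arcs are labeled by vertices of $G$, subject to one condition: any two distinct walks with the same length, start and end carry non-confusable words. Its *growth rate* is the spectral radius of its adjacency matrix. The words between two fixed states form zero-error codes, so the growth rate is at most $\Theta(G)$. Repeating a block code gives a finite-state code. The encoders of Lemma 1 are finite-state codes of growth rate $m$.

**Theorem 3.** *Let $G$ be the graph of a family of $m$ bases of $\mathbb C^d$. Let $\mathcal L$ be a family of $d$-element cliques that covers every vertex the same positive number of times. If $G$ has a finite-state code of growth rate $m$, then some set of vertices meets every member of $\mathcal L$ exactly once. In particular, every finite-state code for the $F_4$ channel has growth rate strictly less than $\vartheta=6$.*

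Each clique of $\mathcal L$ acts on the receiver's set of candidate states. At growth rate $m$, a suitable weight of this set is preserved on average. Once the weight is maximal it is therefore preserved by every clique, and we turn this into an equation in integers. We adapt the argument from Hedlund's work on surjective maps of shift spaces [22] and from the theory of unambiguous monoids of relations [23].

*Proof.* Passing to a strongly connected component of spectral radius $m$, we may assume that the adjacency matrix $T$ is irreducible. Let $f$ be a positive vector with $Tf=mf$. Let $T_x$ count the arcs with label $x$, and put $T_L=\sum_{x\in L}T_x$. If each vertex lies in $q$ members of $\mathcal L$, then $|\mathcal L|=qm$ and
$$\frac1{|\mathcal L|}\sum_{L\in\mathcal L}T_Lf=\frac1m\,Tf=f. \tag{4.4}$$

Let $\mathcal M$ be the set of all products of the matrices $T_L$, including the identity. Any two words in a product of cliques are confusable. So all matrices in $\mathcal M$ have entries in $\{0,1\}$, and $\mathcal M$ is finite. Give a row $y$ of such a matrix the *weight* $yf$. Let $\mu>0$ be the largest weight that occurs, and call the rows of weight $\mu$ *heavy*.

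If $y$ is heavy, then the rows $yT_L$ have weight at most $\mu$, and by (4.4) their average weight is $\mu$. So all of them are heavy. It follows that $yW$ is heavy for every $W\in\mathcal M$.

Next we find $E\in\mathcal M$ in which every row is zero or heavy. Take $E$ with as few other rows as possible, and suppose that it has a nonzero row $y$ that is not heavy. Choose $t$ with $y_t=1$, and choose $W_0\in\mathcal M$ and $s$ such that row $s$ of $W_0$ is heavy. There is a walk from $t$ to $s$, and each of its labels lies in a member of $\mathcal L$. So some $W\in\mathcal M$ has $W_{ts}=1$. The row $yWW_0$ is entrywise at least row $s$ of $W_0$, and is therefore heavy. Zero rows and heavy rows of $E$ remain so in $EWW_0$. This contradicts the choice of $E$.

Thus $Ef=\mu z$, where $z$ is the indicator vector of the nonzero rows of $E$. Fix a heavy row $y$. For every $L\in\mathcal L$,
$$\mu=yT_LEf=\mu\sum_{x\in L}yT_xz .$$
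The numbers $yT_xz$ are non-negative integers, so $\{x: yT_xz=1\}$ meets every $L\in\mathcal L$ exactly once.

For the $F_4$ graph, let $\mathcal L$ consist of the 18 cosets from the proof of Theorem 1. They cover every edge, and they cover every vertex three times. A set that meets each of them once would be an independent set of size six, whereas the independence number is five. ∎

## V. Discussion

Together with [6], our results show that both outcomes of Beigi's comparison occur. The unassisted capacity of a KS channel can lie below the Lovász bound, and it can equal the bound. On the channels of Theorems 1 and 2, no upper bound on the unassisted capacity can improve on $\log\vartheta(G)$. Theorem 1 also shows that even a one-shot advantage of $m^{1-\epsilon}$, out of at most $m$, implies no advantage in capacity.

We have not determined the capacity of the $F_4$ channel. Theorem 3 excludes a single finite-state code of growth rate six, but it does not exclude a sequence of codes whose rates tend to six.

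Theorem 3 does point to a difference between two kinds of KS basis sets. For $F_4$, the requirement of exactly one vector in each complete basis is already contradictory on a family of bases that covers the vertices evenly. In our examples this requirement can be met on every such family, and the contradiction needs the remaining orthogonal pairs. It would be interesting to know whether every KS basis set of the first kind has $\Theta(G)<\vartheta(G)$. We also do not know whether any KS basis set in dimension three has this property.
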